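# The Largest Radius of Convergence of Newton-Type Methods on Large Random Systems

Claude

*Autonomous unpublished manuscript*

**Abstract-** We consider a Gaussian system of $N$ polynomial equations of fixed degree $D$. It has an unknown orthogonal Jacobian at a root lying at distance $r$ from the starting point, in a random direction. An algorithm may evaluate the system and solve linear equations whose matrix is any linear combination of Jacobians. It has no direct access to matrix entries or transposes. This covers the Chebyshev–Halley family, even with an adaptively chosen parameter. We find an explicit threshold $r_c$ as $N\to\infty$. If $r<r_c$, a weighted Chebyshev method of arbitrarily high order, which inverts one Jacobian per step, converges with probability tending to one at a rate independent of $N$. If $r>r_c$ and terms of degree $D-1$ are present, no algorithm reduces the error by a fixed factor with $o(\sqrt{N/\log N})$ evaluations and solves, except with vanishing probability.

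**Keywords:** *Chebyshev–Halley methods, radius of convergence, random polynomial systems, query complexity.*

**MSC 2020:** 65H10, 65Y20, 60B20.

## I. Introduction

Consider a smooth operator $F$ between Banach spaces and a simple solution $x^*$ of
$$F(x)=0.\tag{1.1}$$
A local convergence theorem says how far from $x^*$ an iteration may be started. Argyros and George [1] proved one for the family of Ezquerro and Hernández [9]. With $u_n=F'(x_n)^{-1}F(x_n)$ and $\alpha\in\mathbb R$, this family can be written as
$$\begin{aligned}x_{n+1}=x_n&-(1-\alpha)\Big(u_n+\tfrac12F'(x_n)^{-1}F''(x_n)[u_n,u_n]\Big)\\&-\alpha\Big(F'(x_n)-\tfrac12F''(x_n)[u_n,\cdot]\Big)^{-1}F(x_n).\end{aligned}\tag{1.2}$$
Their radius never exceeds the corresponding radius for Newton's method. Sharp radii for Newton's method and for interpolatory iterations were studied in [16, 17], and in [10] Chebyshev's method is modified to recover Newton's region of accessibility.

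These results treat a given method on its worst equation. Behind them lie two questions. How large can the radius be made by the best choice of the parameter, or of the method itself? Must high order be paid for with a smaller radius? We answer both for a standard model of a typical large system.

Fix $D\ge2$ and $c_2,\dots,c_D\ge0$ with $c_D>0$, and put $c_1=1$. Define $F:\mathbb R^N\to\mathbb R^N$ by
$$F(x)=A(x-x^*)+W\Phi(x-x^*),\qquad \Phi(x)=\big(\sqrt{c_k}\,x^{\otimes k}\big)_{k=2}^D.\tag{1.3}$$
The matrix $W$ has independent $\mathcal N(0,1/N)$ entries, $A$ is a Haar orthogonal matrix, and $x^*$ is uniform on the Euclidean sphere of radius $r$ about the starting point $x_0$. The three are independent. The randomness of $A$ expresses that $F'(x^*)$ is unknown.

An *algorithm* knows $N$, $r$, $x_0$ and the $c_k$, and makes queries of two kinds.

- **Evaluation.** It names a point $z$ and receives $F(z)$.
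- **Solve.** It names any $w\in\mathbb R^N$ and real coefficients $\lambda_i$ for previously evaluated points $z_i$. It receives $T^{-1}w$, where $T=\sum_i\lambda_iF'(z_i)$. If $T$ is singular, it halts without output.

The queries and the output $\hat x$ are arbitrary Borel functions of earlier answers and of an independent random seed. By polynomial interpolation, each vector $F^{(k)}(x)[v_1,\dots,v_k]$ is a combination of boundedly many values of $F$. Likewise each matrix $F^{(k)}(x)[v_1,\dots,v_{k-1},\cdot]$ is a combination of boundedly many Jacobians. So a step of (1.2) costs a bounded number of queries. Jarratt-type methods, line searches and the use of memory also fit this definition.

We show that, when $c_{D-1}>0$, the best radius attainable at a cost independent of $N$ is the positive solution $r_c$ of
$$\sum_{k=2}^Dk\,c_k\,r_c^{2k-2}=1.\tag{1.4}$$
Every smaller radius is attained by the following method. Define the Euler–Chebyshev corrections $d_k(x)$ by the identity of formal power series
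$$F\Big(x+\sum_{k\ge1}\tau^kd_k(x)\Big)=(1-\tau)F(x).$$
For integers $\nu\ge p\ge1$ and a parameter $\beta>0$, set
$$x_{n+1}=x_n+\sum_{k=1}^{\nu}\gamma_kd_k(x_n),\qquad \gamma_k=\frac1{\Gamma(1+\beta\max\{k-p,0\})}.\tag{1.5}$$
Each $d_k(x)$ is obtained from its predecessors by at most $Dk$ evaluations and one solve with $F'(x)$. The cases $\nu=p=1$ and $\nu=p=2$ are the methods of Newton and Chebyshev.

Up to the rotation $A$, the model (1.3) is that of Belga Fedeli, Fyodorov and Ipsen [3], who computed its mean number of roots. The number $r_c$ occurs there as an auxiliary radius $r_-$, strictly inside the ball of uniqueness. By the circular law, it is the distance at which $F'(x_0)$ becomes ill conditioned. What has to be proved is that no obstacle appears earlier, and that exact arithmetic, other matrices and adaptivity cannot get past this one.

Limit theorems for algorithms on Gaussian data cover gradient span methods [4] and strongly convex–concave saddle updates [6]. Lower bounds on random instances are known for matrix–vector queries [7, 15] and for algorithms that are Lipschitz in the data [13]. The recent lower bounds [12, 19] for nonlinear equations use specially constructed instances. None of these treats exact solves with nearly singular random Jacobians.

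We borrow Gaussian conditioning from [5], and the use of rotation invariance to handle adaptive queries from arguments such as [7]. Resumming the series of a continuation path is also an established idea; see [8], where Padé approximants are used.

Section II proves the convergence theorem and the matching lower bound. Section III evaluates the radius in examples and shows that two restrictions in the lower bound are necessary.

## II. Local Convergence

We first introduce the scalar function that governs the analysis:
$$\xi(t)=\sum_{k=2}^Dc_kt^k,\qquad\text{so that}\qquad\langle\Phi(x),\Phi(x')\rangle=\xi(\langle x,x'\rangle).\tag{2.1}$$
The derivative $\xi'$ increases from $0$ to $\infty$ on $[0,\infty)$, and (1.4) reads $\xi'(r_c^2)=1$.

A *Gaussian* vector or matrix has independent $\mathcal N(0,1/N)$ entries in orthonormal bases. *With high probability* means with probability tending to one as $N\to\infty$. For a subspace $U$, let $P_U$ be the orthogonal projection onto $U$, and let $\mathcal F(U)=\bigoplus_{k=2}^DU^{\otimes k}$.

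Put $F_0(x)=x+W\Phi(x)$, and fix $y_0$ with $\|y_0\|=r$. Let $O_1,O_2$ be Haar orthogonal matrices, independent of each other and of $W$. By the rotation invariance of $W$, the pair $(F,x^*)$ can be realized as
$$F(x)=O_2F_0\big(y_0+O_1(x-x_0)\big),\qquad x^*=x_0-O_1^Ty_0.\tag{2.2}$$

If the points $z_i$ lie in $U$, then
$$\sum_i\lambda_iF_0'(z_i)=aI+WS,\qquad a=\sum_i\lambda_i,\quad S=\sum_i\lambda_i\Phi'(z_i).\tag{2.3}$$
For $\theta\perp U$, each term of $S\theta$ has exactly one factor $\theta$ and all other factors in $U$. Hence
$$S\theta\perp\mathcal F(U),\qquad\|S\theta\|^2=\sigma\|\theta\|^2,\qquad\sigma=\sum_{k=2}^Dkc_k\Big\|\sum_i\lambda_iz_i^{\otimes(k-1)}\Big\|^2.\tag{2.4}$$

**Theorem 2.1** *Let $F$ be given by (1.3), let $0<r_0<r_c$, and let $p\ge1$. There are $\beta$, $\nu$ and $C$, depending only on $\xi$, $r_0$ and $p$, with the following property. For each $r\in(0,r_0]$, with high probability the iteration (1.5) is well defined, $\|x_1-x^*\|\le C$, and*
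$$\|x_{n+1}-x^*\|\le\min\Big\{\tfrac12\|x_n-x^*\|,\ C\|x_n-x^*\|^{p+1}\Big\}\quad\text{for all }n\ge1.\tag{2.5}$$
*In particular, it reaches error $\varepsilon$ with $O(\log\log(1/\varepsilon))$ queries as $\varepsilon\to0$, with a constant independent of $N$.*

**Proof.** The method commutes with the changes of variables in (2.2). So we apply it to $F_0$, starting at $y_0$. Write $q=r^2$.

*Step 1: bounds independent of $N$.* The usual net argument for Gaussian multilinear forms (as in [18, Chapter 4]) bounds all the norms $\|F_0^{(k)}(0)\|$ by a constant, with high probability. On this event the contraction principle gives a $\rho>0$, depending only on $\xi$, with two properties.

- The complexification of $F_0$ has a holomorphic right inverse $H$ on the ball of radius $8\rho$, and $\|H(w)\|\le2\|w\|$.
- If $\|x\|\le\rho$, then $F_0'(x)$ is invertible, $\|F_0(x)\|\le2\|x\|$ and $H(F_0(x))=x$.

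Next we bound $F_0'(y_0)^{-1}$. In an orthonormal basis beginning with $y_0/r$, the matrix $F_0'(y_0)-I$ has independent centered normal entries of variance $O(1/N)$. By (2.4), the block of $F_0'(y_0)$ on $y_0^\perp$ is $I+\sqrt{\xi'(q)}\,G$ with $G$ Gaussian.

The theorem of Bai and Yin [2] gives $\|G^j\|\le j+2$ with high probability for every fixed $j$. Choose $j$ with $\xi'(r_0^2)^{j/2}(j+2)\le1/2$. The Neumann series then bounds the inverse of the block. The first row is independent of the other rows, so the scalar Schur complement tends to $1$ in probability. Thus $\|F_0'(y_0)^{-1}\|$ is bounded, with high probability, by a constant depending only on $\xi$ and $r_0$.

*Step 2: an approximate complex path.* For $s\in\mathbb C$ define polynomials
$$X_0(s)=sy_0,\qquad X_{l+1}(s)=sy_0+W\big(s\Phi(y_0)-\Phi(X_l(s))\big).$$
They satisfy
$$X_l(1)=y_0,\qquad X_l(0)=0,\qquad F_0(X_l(s))-sF_0(y_0)=X_l(s)-X_{l+1}(s).\tag{2.6}$$

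Suppose a fixed number of tensors are chosen in turn, each as a function of the images under $W$ of its predecessors. After Gram–Schmidt orthonormalization of the tensors, their images are independent Gaussian vectors. So, up to errors tending to zero in probability, $W$ is an isometry on their span and maps it into $y_0^\perp$.

Apply this to $\Phi(y_0)$ and the coefficients of $\Phi(X_0(s)),\dots,\Phi(X_l(s))$. Induction using (2.1) gives, for the Hermitian inner product,
$$\langle X_i(s),y_0\rangle\to sq,\qquad\langle X_i(s),X_j(s)\rangle\to t_{\min\{i,j\}}$$
in probability, locally uniformly in $s$. Here
$$t_0=|s|^2q,\qquad t_{l+1}=\varphi(s)+\xi(t_l),\qquad\varphi(s)=|s|^2(q+\xi(q))-2\operatorname{Re}\big(\bar s\,\xi(sq)\big).$$
In particular $\|X_{l+1}(s)-X_l(s)\|^2\to t_{l+1}-t_l$, so the $t_l$ are nondecreasing.

For real $s\in[0,1]$,
$$\varphi'(s)=2sq\big(1-\xi'(sq)\big)+2\big(s\xi(q)-\xi(sq)\big)\ge0.$$
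Hence $\varphi(s)\le\varphi(1)=q-\xi(q)$. Fix $\bar q\in(r_0^2,r_c^2)$, and note that $t-\xi(t)$ increases strictly on $[0,r_c^2]$. By compactness there is a $\delta\in(0,1]$ such that
$$|s|^2q\le\bar q,\qquad\varphi(s)\le\bar q-\xi(\bar q)$$
for all $q\le r_0^2$ and all $s$ in $\mathcal D=\{s:\operatorname{dist}(s,[0,1])\le\delta\}$.

On $\mathcal D$, induction gives $t_l\le\bar q$. Moreover $t_{l+1}-t_l=\xi(t_l)-\xi(t_{l-1})\le\xi'(\bar q)(t_l-t_{l-1})$. Put $\varkappa=\sqrt{\xi'(\bar q)}<1$. For every fixed $l$, we obtain with high probability
$$\sup_{\mathcal D}\|X_l(s)\|\le r_c,\qquad\sup_{\mathcal D}\|F_0(X_l(s))-sF_0(y_0)\|\le r_c\varkappa^l.\tag{2.7}$$

*Step 3: the weights.* Mittag-Leffler's summation theorem [11, §4.11] states that $\sum_jz^j/\Gamma(1+\beta j)\to1/(1-z)$ as $\beta\downarrow0$, uniformly on compact subsets of $\mathbb C\setminus[1,\infty)$. If $Z$ is holomorphic near $\mathcal D$, with Taylor coefficients $Z_k$ at $0$, then
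$$\sum_{k=0}^\nu\gamma_kZ_k-Z(1)=\frac1{2\pi i}\oint_{\partial\mathcal D}\Big(\sum_{k=0}^\nu\gamma_k\tau^{-k}-\frac1{1-1/\tau}\Big)Z(\tau)\frac{d\tau}\tau .$$
Let $\epsilon=\min\{1/16,\rho/(2r_c)\}$. Choosing $\beta$ small and then $\nu$ large, we obtain for all such $Z$
$$\Big\|\sum_{k=0}^\nu\gamma_kZ_k-Z(1)\Big\|\le\epsilon\sup_{\mathcal D}\|Z\|.\tag{2.8}$$

*Step 4: the first iterate.* Take $Z(\tau)=X_l(1-\tau)$. By (2.6)–(2.8), $Z_0=y_0$ and $\|\sum_{k\le\nu}\gamma_kZ_k\|\le\rho/2$. Expanding $F_0(Z(\tau))-(1-\tau)F_0(y_0)=\sum_kE_k\tau^k$ gives
$$F_0'(y_0)Z_k+B_k(Z_1,\dots,Z_{k-1})=E_k\qquad(k\ge1).$$
The $B_k$ are polynomial maps whose coefficients are bounded by Step 1. Cauchy's estimates and (2.7) give $\|Z_k\|\le r_c\delta^{-k}$ and $\|E_k\|\le r_c\varkappa^l\delta^{-k}$.

The $d_k(y_0)$ satisfy the same equations with $E_k=0$. Induction on $k$ therefore yields $\|d_k(y_0)-Z_k\|\le C_k\varkappa^l$, with $C_k$ independent of $l$ and $N$. Fix $l$ with $\sum_{k\le\nu}\gamma_kC_k\varkappa^l\le\rho/2$. Then the first iterate has norm at most $\rho$.

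*Step 5: the later iterates.* Let $0<\|x\|\le\rho$, and let $x_+$ be the next iterate. Take $Z(\tau)=H((1-\tau)F_0(x))$. Its Taylor coefficients are $x,d_1(x),d_2(x),\dots$, and $Z(1)=0$. Since $\|Z\|\le8\|x\|$ on $\mathcal D$, (2.8) gives $\|x_+\|\le\|x\|/2$.

Also $\|Z\|\le16\rho$ for $|\tau|\le2\rho/\|x\|$, so $\|d_k(x)\|\le16\rho(\|x\|/2\rho)^k$. Finally, $x+\sum_{k\ge1}d_k(x)=0$ and $\gamma_k=1$ for $k\le p$. Hence $\|x_+\|\le C\|x\|^{p+1}$, which proves (2.5). ∎

The lower bound rests on a formula for the kernel of a random matrix. Let $X$ be an $n\times(n+k)$ matrix with mean $M$ such that $X-M$ is Gaussian. Put $J(X)=\sqrt{\det XX^T}$, and let $G_n$ be an $n\times n$ Gaussian matrix. For Borel $f\ge0$,
$$\mathbb Ef(\ker X,X)=\frac1{\mathbb E|\det G_n|^k}\int e^{-\frac N2\|M|_K\|_{HS}^2}\ \mathbb E\big[f(K,X)J(X)^k\,\big|\,X|_K=0\big]\,dK,\tag{2.9}$$
where $dK$ is the invariant probability measure on $k$-dimensional subspaces. This is the linear Blaschke–Petkantschin formula [14, Theorem 7.2.1], applied to the rows of $X$. The constant is identified by taking $M=0$ and $f=1$.

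**Lemma 2.2** *Let $k$ be even with $2\le k\le n\le N$. If $M$ is a deterministic $n\times n$ matrix with $\|M\|\le b\le1$, then*
$$\|\det(M+G_n)\|_{L^k}\le(3N)^ke^{Nb^2/2}\,\mathbb E|\det G_n|.$$

**Proof.** Put $\Delta(s_1,\dots,s_n)=\|\det(\operatorname{diag}(s)+G_n)\|_{L^k}$. The left side is $\Delta$ evaluated at the singular values of $M$. The function $\Delta$ is even and convex in each variable, hence nondecreasing in each $|s_i|$.

Apply (2.9) with $f=1$ and mean $b[I_n,0]$. On any $K$ this mean has squared Hilbert–Schmidt norm at most $kb^2$. On $K^\perp$ it has at least $n-k$ singular values equal to $b$. Consequently
$$\Delta(b,\dots,b,\underbrace{0,\dots,0}_k)\le e^{Nb^2/2}\|\det G_n\|_{L^k}.$$

For $g\sim\mathcal N(0,1/N)$ and real $u,v$, we have $\|u+vg\|_{L^k}\ge|v|/\sqrt N$. Hence $\|u+v(g+b)\|_{L^k}\le(1+\sqrt N)\|u+vg\|_{L^k}$. The determinant is affine in each entry, so replacing the $k$ zeros by $b$ costs a factor of at most $(1+\sqrt N)^k$.

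Finally, $N^{n/2}|\det G_n|$ is a product of independent chi variables $\chi_1,\dots,\chi_n$. They satisfy $\|\chi_i\|_{L^k}^2\le i+k-2$, $(\mathbb E\chi_1)^2=2/\pi$ and $(\mathbb E\chi_i)^2\ge i-1$. Thus
$$\frac{\|\det G_n\|_{L^k}^2}{(\mathbb E|\det G_n|)^2}\le\frac\pi2\,\frac{(n+k-2)!}{(n-1)!}\le(2N)^k.$$
Since $(1+\sqrt N)\sqrt{2N}\le3N$, the lemma follows. ∎

**Theorem 2.3** *Let $F$ be given by (1.3) with $c_{D-1}>0$, and let $r>r_c$. There are positive constants $c$, $C$ and $N_0$, depending only on $\xi$ and $r$, with the following property. If $N\ge N_0$ and $1\le m\le c\sqrt{N/\log N}$, then for every algorithm making at most $m$ evaluations and solves,*
$$\mathbb P\Big(\text{it outputs }\hat x\text{ with }\|\hat x-x^*\|^2<r^2-C\,\frac{m^2\log N}N\Big)\le N^{-m^2}.\tag{2.10}$$

**Proof.** Fix $\underline q\in(r_c^2,r^2)$ and take $N$ large. We compare the run of the algorithm with an experiment in which every solve returns a uniformly random new direction.

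*Step 1: passage to $F_0$.* In (2.2), the algorithm meets $O_1$ and $O_2$ only through products of these matrices, or their transposes, with vectors. Given $W$ and finitely many such products, each matrix is still Haar distributed between the orthogonal complements of the subspaces on which it is known. We may therefore sample both matrices as they are needed, and work in the coordinates of $F_0$.

In these coordinates, let $V$ be the span of the solutions received so far and of the differences $z-y_0$, for the points $z$ named so far. Let $Y$ be the span of the values received and the right-hand sides named.

Naming a point in a new direction enlarges $V$ by an independent Gaussian vector. Naming a right-hand side in a new direction does the same to $Y$. Translating an answer back to the original coordinates uses only fresh randomness, which we include in the seed. We fix the seed, and count the output as a last named point.

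To supply the random vectors for $Y$, append $m$ Gaussian columns to $W$ and a summand $\mathbb R^m$ to every $\mathcal F(U)$. Define
$$y=P_{V^\perp}y_0,\qquad U=V\oplus\mathbb Ry,\qquad\Theta(u,\psi)=u+W\psi,$$
$$\hat\Phi(z)=(z,\Phi(z)),\qquad\hat Y=\mathbb R^m\oplus\operatorname{span}\hat\Phi(y_0+V).$$
The error of the output is at least the final value of $\|y\|$.

A submitted matrix (2.3) is $T=\Theta\hat S$, where $\hat Su=(au,Su)$. Derivatives of $\hat\Phi$ along $V$ stay in the span of its values on $y_0+V$, so
$$\hat SV\subset\hat Y.\tag{2.11}$$

We stop the process if $\|y\|^2<\underline q$. Projecting the tensors in (2.4) onto $y^{\otimes(k-1)}$ gives $\sigma\ge a^2\xi'(\|y\|^2)$. So before stopping, either $\sigma=0$ and $T=0$, or
$$b:=a/\sqrt\sigma\quad\text{satisfies}\quad b^2\le1/\xi'(\underline q)<1.\tag{2.12}$$

*Step 2: exposing $W$.* We record $W$ on a growing subspace $\mathcal M\subset\mathcal F(U)$, initially zero. There are three kinds of moves.

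**(D)** Enlarge $V$ by an independent Gaussian vector.

**(E)** Choose a unit vector $\psi\in\mathcal F(U)$ orthogonal to $\mathcal M$. Add it to $\mathcal M$ and record $W\psi$.

An evaluation takes at most one move of each of these kinds.

For a solve $Tv=w$, first use moves (E) to expose the appended column needed for $w$, if any, and to achieve $SU\subset\mathcal M$. Now $T|_U$ is known. If it is not injective, stop, since $T$ is singular. If $w\in TU$, the solution is determined, and we add it to $V$. Otherwise put $R=TU+\mathbb Rw$ and make the third move.

**(S)** Let $Q=P_{R^\perp}$ and $X=\sigma^{-1/2}QT|_{U^\perp}$. This is an $n\times(n+1)$ matrix with $n=N-\dim U-1$. Let $\theta$ be a unit vector spanning its kernel, with a random sign. Record $\theta$ and $g=WS\theta/\sqrt\sigma$, and add $S\theta$ to $\mathcal M$. Write $T\theta=Tu+\omega w$ with $u\in U$, and add $v=(\theta-u)/\omega$ to $V$.

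If the kernel is larger, or if $\omega=0$, then $T$ is singular and we stop. Until it stops, this process reproduces every run that has an output.

There are at most $m+1$ moves (D) and (S), and at most $4m^2$ moves in all. At each move (S), $\dim R\le m+1$. By construction,
$$\text{every }w\in Y\text{ equals }\Theta\hat w\text{ for some }\hat w\in\hat Y\cap(U\oplus\mathcal M).\tag{2.13}$$

*Step 3: comparison with random directions.* Let $h_j$ be the data recorded in the first $j$ moves, with idle moves after stopping. Define a second law $\mathbb P_0$ on these histories. The vectors recorded in moves (D) and (E) are fresh Gaussian vectors. In a move (S), $\theta$ is uniform on the unit sphere of $U^\perp$, $Qg=-bQ\theta$, and $P_Rg$ is an independent Gaussian vector in $R$.

Let $\pi_h$ be the law of a Gaussian $W$ whose restriction to $\mathcal M$ is prescribed by $h$. Let $\Omega_j$ be the event that
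$$J(X)\le N^{16m}e^{Nb^2/2}\,\mathbb E|\det G_n|\tag{2.14}$$
at every move (S) among the first $j$ moves. Let $\Xi_j$ be the product, over those moves, of
$$N^{16m}\exp\big(\tfrac N2b^2\|P_R\theta\|^2\big).$$
We claim that, for all Borel $f\ge0$,
$$\mathbb E\big[f(h_j,W)\mathbf 1_{\Omega_j}\big]\le\mathbb E_0\Big[\Xi_j\int f(h_j,W)\,\pi_{h_j}(dW)\Big].\tag{2.15}$$

For $j=0$ this is an equality. For the induction step, the previous inequality lets us carry out the next move with $W$ distributed as $\pi_{h_{j-1}}$. Moves (D) and (E) are then exactly those of $\mathbb P_0$.

In a move (S), (2.4) shows that $WS|_{U^\perp}/\sqrt\sigma$ is Gaussian. So $X$ is a Gaussian matrix plus the mean $bQ|_{U^\perp}$. Apply (2.9) with $k=1$ and bound $J(X)$ by (2.14). Relative to uniform $\theta$, the resulting weight is at most
$$N^{16m}\exp\big(\tfrac N2b^2(1-\|Q\theta\|^2)\big),$$
which is the new factor of $\Xi_j$. The condition $X\theta=0$ says exactly that $Qg=-bQ\theta$. It leaves $P_Rg$ and the unexposed part of $W$ independent and Gaussian. This proves (2.15).

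If $\theta$ is uniform on the unit sphere of a $d$-dimensional subspace, comparison with a normal vector through Jensen's inequality gives
$$\mathbb E\exp\big(\tfrac{td}2\|P_R\theta\|^2\big)\le(1-t)^{-\dim R/2}\qquad(0\le t<1).\tag{2.16}$$
Fix $s$ with $1<s<\xi'(\underline q)$. By (2.12) and (2.16), applied successively with $d=N-o(N)$, we get $(\mathbb E_0\Xi_j^s)^{1/s}\le N^{17m^2}$.

Next, $J(X)$ is at most the sum of the absolute values of the $n+1$ maximal minors of $X$. Lemma 2.2 with $k=4m$ therefore gives
$$\|J(X)\|_{L^k(\pi_h)}\le N^{8m}e^{Nb^2/2}\,\mathbb E|\det G_n|.$$
By Markov's inequality, (2.14) fails with $\pi_h$-probability at most $N^{-32m^2}$. Hence (2.15) gives $\mathbb P(\Omega_{j-1}\setminus\Omega_j)\le N^{-15m^2}$. Hölder's inequality now shows that every set $\mathcal E$ of complete histories satisfies
$$\mathbb P(\mathcal E)\le4m^2N^{-15m^2}+N^{17m^2}\,\mathbb P_0(\mathcal E)^{1-1/s}.\tag{2.17}$$

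*Step 4: two estimates under $\mathbb P_0$.* Let $\mathcal K$ be the direct sum of $U$ and the span of the vectors $\psi$ used in moves (E). Under $\mathbb P_0$, each $\theta$ can be generated by projecting a fresh Gaussian vector onto $U^\perp$ and normalizing. Then $U$ is spanned by $y_0/r$ and Gaussian vectors. These vectors and the $W\psi$ may all be taken in order from one independent list of length $4m^2=o(N)$.

The matrix formed by $y_0/r$ and this list has all its singular values in $[2/3,4/3]$, except with probability $e^{-c'N}$ for some $c'>0$ (see [18, Chapter 4]). Outside that event, at all times,
$$\|\Theta\zeta\|\ge\tfrac12\|\zeta\|\qquad\text{for all }\zeta\in\mathcal K.\tag{2.18}$$

We also attach a number $\eta_j$ to each move (D) or (S). For (D), it is the inner product of $y/\|y\|$ with the new unit direction in $V^\perp$. For (S), choose before the move a unit vector $e\in R$ orthogonal to the hyperplane $TV+\mathbb Rw$ of $R$, and put
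$$\eta_j=\langle T\theta,e\rangle/\sqrt\sigma=b\langle\theta,e\rangle+\langle g,e\rangle.$$
In both cases, (2.16) and the moment generating function of a squared normal variable give $\mathbb E_0[\exp(N\eta_j^2/16)\mid h_{j-1}]\le2$. So the bound
$$\sum_j\eta_j^2\le C_1\frac{m^2\log N}N\tag{2.19}$$
fails with $\mathbb P_0$-probability at most $2^{m+1}N^{-C_1m^2/16}$.

Choose $C_1$ large and then $c$ small. By (2.17), both (2.18) and (2.19) hold with probability at least $1-N^{-m^2}$ under the true law. The rest of the proof is deterministic on this event.

*Step 5: $Ty$ is far from the vectors known to the algorithm.* A move (S) produces the element $\hat Sv-\hat w$ of $\ker\Theta$. By (2.11) and (2.13), it belongs to the enlarged $\hat Y$. It is a nonzero multiple of $(0,S\theta)$, plus an element of the new $U$ and an element of the old $\mathcal M$.

By induction, every $\zeta\in U\oplus\mathcal M$ is therefore the sum of an element of $\mathcal K$ and an element of $\hat Y\cap\ker\Theta$. With (2.18), this gives
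$$\|\Theta\zeta\|\ge\tfrac12\operatorname{dist}(\zeta,\hat Y)\qquad(\zeta\in U\oplus\mathcal M).\tag{2.20}$$

We now bound $\operatorname{dist}(\hat Sy,\hat Y)$ from below. The summand $\mathbb R^m$ is orthogonal to everything else and can be ignored. Put $q=\|y\|^2\in[\underline q,r^2]$ and write $z_i=y+v_i$ with $v_i\in V$. Let $\hat w=\sum_i\lambda_i'\hat\Phi(y+v_i')$ with $v_i'\in V$, and set
$$\Lambda_l=\sum_i\lambda_iv_i^{\otimes l},\qquad\Lambda_l'=\sum_i\lambda_i'(v_i')^{\otimes l}.$$
Split the tensors of degree $k$ orthogonally according to the number $l$ of factors in $V$. Differentiation in the direction $y$ multiplies such a component by $k-l$. Hence
$$\|\hat Sy-\hat w\|^2=\sum_{k=1}^D\sum_{l=0}^kc_k\binom klq^{k-l}\|(k-l)\Lambda_l-\Lambda_l'\|^2.$$
For each $l\le D-1$, the vectors in the terms $k=D$ and $k=D-1$ differ by $\Lambda_l$. Both terms have positive weight, since $c_{D-1}>0$. So the sum is at least a positive constant times $\sum_{l<D}\|\Lambda_l\|^2$. On the other hand, (2.4) gives
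$$\sigma=\sum_{k=2}^Dkc_k\sum_{l=0}^{k-1}\binom{k-1}lq^{k-1-l}\|\Lambda_l\|^2.$$
Thus $\operatorname{dist}(\hat Sy,\hat Y)\ge2\kappa\sqrt\sigma$, with $\kappa>0$ depending only on $\xi$, $\underline q$ and $r$. Once $SU\subset\mathcal M$, combining this with (2.11), (2.13) and (2.20) yields
$$\operatorname{dist}(Ty,\ TV+\mathbb Rw)\ge\kappa\sqrt\sigma.\tag{2.21}$$

*Step 6: the total progress.* Consider a solve with $w\in TU$, and write its solution as $v=v'+\mu y$ with $v'\in V$. Then $\mu Ty\in TV+\mathbb Rw$, so (2.21) forces $\mu=0$. The space $V$ does not change.

In a move (S), we have $v=v'+\mu y+t\theta$ with $t\ne0$. Taking the inner product of $Tv=w$ with $e$ gives
$$\mu\langle Ty,e\rangle+t\sqrt\sigma\,\eta_j=0.$$
By (2.21), $|\langle Ty,e\rangle|\ge\kappa\sqrt\sigma$, so $|\mu/t|\le|\eta_j|/\kappa$. Adding $v$ to $V$ therefore lowers $q=\|y\|^2$ by
$$\frac{\mu^2q^2}{\mu^2q+t^2}\le\frac{r^4}{\kappa^2}\,\eta_j^2.$$
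A move (D) lowers it by $q\eta_j^2\le r^2\eta_j^2$.

By (2.19), the total decrease is at most $Cm^2\log N/N$. Decrease $c$ so that $Cc^2<r^2-\underline q$. Then the stopping rule for $\|y\|$ is never used, and (2.10) follows. ∎

**Remark 2.4**

1. When $c_{D-1}>0$, the two theorems identify $r_c$ as the supremum of the distances from which $x^*$ can be approximated at a cost independent of $N$. The supremum is unchanged if we require one Jacobian per step and any prescribed order. In this model, high order costs no radius.

2. Theorem 2.3 applies to (1.2) even when $\alpha$ is chosen at each step from all earlier answers. For $r>r_c$, no such rule reduces the error by a fixed factor in $o(\sqrt{N/\log N})$ steps, except with vanishing probability.

3. The iterates of (1.2) and (1.5) do not change when $F$ is multiplied on the left by an invertible matrix. For methods with this invariance, both theorems hold for $B\big(x-x^*+W\Phi(x-x^*)\big)$ with any invertible $B$.

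4. The results concern a typical direction of $x_0-x^*$, whereas [1] covers every point of a ball. We do not decide the case $r=r_c$, and we do not claim that $\sqrt{N/\log N}$ is optimal. We give no bound on $\nu$ as $r_0\uparrow r_c$.

## III. Numerical Examples

All values below come from closed formulas.

**Example 3.1** Let $\xi(t)=t^2/2$, so that the system is quadratic. The hypothesis $c_{D-1}>0$ holds because $c_1=1$, and
$$r_c=1.$$
For a fixed unit vector $u$, the norm of $F_0''(0)[u,\cdot]$ tends to $2$. So any functions admissible in [1, Theorem 2.1] satisfy $w_0(t),w(t)\ge(2-o(1))t$, $z(t)\ge2-o(1)$ and $v(t)\ge1$. With these limiting lower bounds, the contraction factor of that theorem at $t=1/6$ is at least $1.15$. Its radius is thus below $1/6$ for every $\alpha$, with high probability.

The formula of [3] gives the radius of uniqueness $(\ln2)^{-1/2}=1.2011\ldots$. For $1<r<1.2$ the starting point lies in the ball of uniqueness, yet Theorem 2.3 applies.

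**Example 3.2** Let $\xi(t)=t^2/2+t^3/6$. Then
$$r_c=(\sqrt3-1)^{1/2}\approx0.8556.$$
If the quadratic term is removed, the barrier disappears. More generally, suppose $D\ge3$ and $c_{D-1}=0$, and fix $v\ne0$. The matrix $T=F^{(D)}(x_0)[v,\dots,v,\cdot]$ is almost surely invertible, and
$$T(x_0-x^*)=F^{(D-1)}(x_0)[v,\dots,v].$$
One solve and boundedly many evaluations then find $x^*$ from any distance. So the best radius is known for every model (1.3): it is $r_c$ if $c_{D-1}>0$, and infinite otherwise.

**Example 3.3** The exclusion of transposes is also necessary. For any $r>0$, the vector $u=F'(x_0)^TF(x_0)$ has bounded norm with high probability, and
$$\langle u,x_0-x^*\rangle=\langle F_0(y_0),F_0'(y_0)y_0\rangle\longrightarrow r^2\big(1+\xi'(r^2)\big)>0$$
in probability. For a small fixed $t>0$, the step $x_0-tu$ therefore reduces the error by a fixed factor. When $r>r_c$ and $c_{D-1}>0$, one product with the transposed Jacobian achieves what $o(\sqrt{N/\log N})$ exact solves cannot.
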